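# Consistent Regression with Shuffled Labels: A Sharp Tail Threshold for Rotation-Invariant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Can linear weights be recovered from one batch of shuffled labels when the noise does not vanish and every candidate weight vector gives the same label distribution? We study this question in fixed dimension $d\ge2$, with unit-norm weights and Gaussian noise of known variance $\sigma^2$. The features have a known density $e^{-\psi(|x|)}$, where $\psi$ satisfies a regular-variation condition. The answer is governed by $\kappa=\lim_{r\to\infty}\psi(r)/(r\sqrt{\log r})$. If $\kappa\sigma>2$, no estimator is uniformly consistent. If $\kappa\sigma<2$, an explicit order-invariant estimator is consistent, and a matching lower bound shows that its error is minimax up to a constant factor. For $\psi(r)=r^\alpha+\text{const}$ with $0<\alpha\le1$, this error is $(\log n)^{-(3-\alpha)/(2\alpha)}$. At $\kappa\sigma=2$ we construct designs for which consistency depends on the dimension.

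## 1 Introduction

In shuffled linear regression, one observes features $\boldsymbol x\in\mathbb R^{n\times d}$ and labels

$$y=\boldsymbol{\pi_0}\boldsymbol x w_0+e, \tag{1}$$

where $\boldsymbol{\pi_0}$ is an unknown permutation and $e$ is Gaussian noise. Abid, Poon and Zou [1] asked which estimators converge to $w_0$ as $n$ grows with the noise level fixed. They showed that least squares can fail, and they proposed matching the *self-moments* of $\boldsymbol xw$ and $y$. Their noise-adjusted estimator is consistent when the population moment equations have a unique solution. They also introduced the class of *order-invariant* estimators, which minimize

$$\big|g((\boldsymbol xw)^{\uparrow})-g(y^{\uparrow})\big| \tag{2}$$

for some map $g$ of the sorted vector. They left open whether this class contains better estimators.

We take up these questions for rotation-invariant features. Here every unit vector gives the same label distribution, so no population moment carries information about the direction of $w_0$. We show that an estimator of the form (2) can still be consistent, because the *sampling fluctuations* in the tail of $y$ are correlated with those in the tail of $\boldsymbol xw_0$.

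**Example: exponential tails.** Let the rows of $\boldsymbol x$ have density proportional to $e^{-|x|}$, and let $|w_0|=1$. At every fixed, known noise level, the best possible error has order $1/\log n$. If the density is instead proportional to $e^{-|x|^{1.01}}$, no estimator is uniformly consistent at any fixed positive noise level.

Section 2 states our assumptions and defines the estimator. Section 3 gives limits that apply to all estimators. Sections 4 and 5 discuss the results, and the appendix contains the proofs.

**Related Work.** Most sharp results for (1) concern Gaussian features, including those on recovering the permutation [2, 3]. Hsu, Shi and Sun [4] proved lower bounds on the signal-to-noise ratio needed to estimate $w_0$ with Gaussian or uniform features. For Gaussian features in fixed dimension, Gong, Wu and Xu [5] showed that the dependence between $\boldsymbol x$ and $y$ can be detected with vanishing error exactly when $\sigma\to0$. They gave a consistent estimator in that case. At fixed noise, the deconvolution approach of [6] relies on the label distribution, which for rotation-invariant features identifies only $|w_0|$ [7, Theorem 4].

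When $w_0$ is known, testing for dependence is the broken sample problem. Bai and Hsing [8] and Jiao, Wu and Xu [9] showed that, for a fixed joint law, tests with vanishing error exist exactly when the $\chi^2$-information is infinite or the maximal correlation is one. Our impossibility proofs use their second-moment calculation. Theorem 4 shows, however, that their criterion is not the criterion for estimation. The idea of correlating the fluctuations of the two samples appears in [5, 9]. Our Fisher information bound uses the "blanket" decomposition from the shuffle model of differential privacy [10].

## 2 Estimators for Rotation-Invariant Designs

The dimension $d\ge2$ and the noise level $\sigma>0$ are fixed. The vector $w_0$ lies on the unit sphere $\mathbb S\subset\mathbb R^d$. The features, the noise $e\sim N(0,\sigma^2I)$ and the uniformly random permutation are independent. The rows $x_i$ are independent copies of a vector $X$ with density $e^{-\psi(|x|)}$. Both $\psi$ and $\sigma$ are known. All results use the following assumption.

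**Assumption A.** The function $\psi$ is continuous and nondecreasing. For large $r$ it is $C^2$, and $\ell=\psi'$ is positive. As $r\to\infty$,

$$\frac{r\ell'(r)}{\ell(r)}\to\alpha-1\quad\text{for some }\alpha\in(0,\infty),\qquad r\,(\ell^2)'(r)\to\kappa^2\quad\text{for some }\kappa\in[0,\infty].$$

It follows that $\ell(r)/\sqrt{\log r}$ and $\psi(r)/(r\sqrt{\log r})$ both tend to $\kappa$. Exponential and stretched-exponential tails have $\kappa=0$. Gaussian tails have $\kappa=\infty$.

We write $\varphi$ for the density of $E\sim N(0,\sigma^2)$, $p$ for the density of the first coordinate $X_1$, and $q=p*\varphi$ for the density of $Y=X_1+E$. Positive constants $c,C$ may depend on $(\psi,d,\sigma)$ and may change from line to line.

### 2.1 Self-Moments Estimator

The noise-adjusted self-moments estimator of [1] minimizes $\sum_{k\le K}f(k)(M_k(w)-N_k)^2$, where $f(k)>0$ and

$$M_k(w)=\frac1n\sum_i\mathbb E[(x_iw+E)^k\mid x_i],\qquad N_k=\frac1n\sum_iy_i^k .$$

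**Proposition 1.** *Under Assumption A, for every fixed $K$, the minimizer of this loss over $\mathbb S$ is inconsistent.*

### 2.2 Tail-Moments Estimator

We replace the powers $v^k$ by oscillating functions supported in the tail. For large $t$, let

$$b(t)=\sqrt{t/\ell(t)},\qquad V(t)=\psi(t)-(d-1)\log\big(\sqrt{2\pi}\,b(t)\big).$$

Lemma 1 below shows that $p(t)\sim e^{-V(t)}$. Fix a small $\varepsilon\in(0,1)$ and a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[1/3,2/3]$.

> **Algorithm 1: Tail-moments (TM) estimator**
>
> 1. Let $T$ solve $\psi(2T)=\frac1{10}\log n$, and put $\lambda=\ell(T)$.
> 2. Let $h(v)=\chi\big(\frac{v-T}{\varepsilon T}\big)e^{V(v)/2}$ and $\Omega=\{\omega\in[0,1]:\cos(\sigma^2\lambda\omega/2)\ge1/2\}$.
> 3. Define $\Phi(v)\in L^2(\Omega)$ by $\Phi_\omega(v)=h(v)e^{\mathrm i\omega v}$.
> 4. Put $\zeta=\mathbb E\Phi(Y)-\mathbb E\Phi(X_1)$ and $\tilde\Phi(v)=\Phi(v)-\zeta v^2/\sigma^2$.
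> 5. With $g(v_1,\dots,v_n)=n^{-1/2}\sum_i\tilde\Phi(v_i)$, return a minimizer $\hat w_{\rm TM}$ over $\mathbb S$ of $L(w)=|g(\boldsymbol xw)-g(y)|^2$.

The map $g$ is symmetric, so the estimator has the form (2). As with the estimators in [1] that use empirical distribution functions, $g$ is function-valued. Step 4 ensures that $\mathbb E\tilde\Phi(Y)=\mathbb E\tilde\Phi(X_1)$.

To state its error, let $T_n$ solve $\psi(T_n)=\log n$, and define

$$r(t)=\frac{\sqrt{\ell(t)}}{t\,(1+\ell(t))}\,e^{\sigma^2\ell(t)^2/8},\qquad r_n=r(T_n). \tag{3}$$

**Theorem 1.** *Suppose that Assumption A holds with $\kappa\sigma<2$. Then $r_n\to0$. If $\varepsilon$ is a sufficiently small constant, there is a $C$ such that, for all $M\ge1$,*

$$\limsup_{n\to\infty}\ \sup_{w_0\in\mathbb S}\ \mathbb P_{w_0}\big(|\hat w_{\rm TM}-w_0|>Mr_n\big)\le C/M .$$

The constant $2$ has a short heuristic explanation. Near $T$, the density $p$ decays like $e^{-\lambda t}$. Each tail moment of $y$ then has correlation about $e^{-\sigma^2\lambda^2/8}$ with the same moment of $\boldsymbol xw_0$. The window supports about $T$ nearly uncorrelated moments. Their combined signal-to-noise ratio is $Te^{-\sigma^2\lambda^2/4}=T^{1-\kappa^2\sigma^2/4+o(1)}$.

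## 3 Limits for All Estimators

In this section, estimators are arbitrary and may be randomized.

### 3.1 A Matching Lower Bound

**Theorem 2.** *Suppose that Assumption A holds with $\kappa\sigma<2$. For each $\delta>0$ there is a $c_\delta>0$ such that, for all large $n$ and every estimator $\hat w$,*

$$\sup_{w_0\in\mathbb S}\mathbb P_{w_0}\big(|\hat w-w_0|>c_\delta r_n\big)\ge1-\delta .$$

### 3.2 Regimes of Consistency

**Theorem 3.** *Suppose that Assumption A holds with $\kappa\sigma>2$. For each $\delta>0$ there is a $c_\delta>0$ such that, for every $n$ and every estimator $\hat w$,*

$$\sup_{w_0\in\mathbb S}\mathbb P_{w_0}\big(|\hat w-w_0|>c_\delta\big)\ge1-\delta . \tag{4}$$

The following table evaluates Theorems 1–3 for several designs.

| $\psi(r)$ for large $r$, up to an additive constant | Order of the minimax error |
|---|---|
| $r^\alpha$, $0<\alpha\le1$ | $(\log n)^{-(3-\alpha)/(2\alpha)}$ |
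| $\kappa r\sqrt{\log r}$, $0<\kappa\sigma<2$ | $(\log n)^{-1+\kappa^2\sigma^2/8}(\log\log n)^{1/4-\kappa^2\sigma^2/16}$ |
| $\kappa r\sqrt{\log r}$, $\kappa\sigma>2$ | $1$ |
| $r\log r$, or $r^\alpha$ with $\alpha>1$ | $1$ |

The transition is discontinuous. As $\kappa\sigma$ increases to $2$, the exponent of $\log n$ approaches $-1/2$, and above $2$ it is $0$.

### 3.3 The Boundary

**Theorem 4.** *For $\gamma>0$, consider the log-concave design given by*

$$\psi'(r)=\frac2\sigma\sqrt{\log\Big(2+\frac{r}{\gamma\sigma\sqrt\pi}\Big)} .$$

*It satisfies Assumption A with $\kappa\sigma=2$, and the $\chi^2$-information between $X_1$ and $Y$ is infinite.*

*(a) If $\gamma<(d-1)/2$, the conclusion of Theorem 3 holds.*

*(b) If $\gamma>d-1$, some randomized estimator is consistent uniformly over $\mathbb S$.*

By [9, Theorem 2], a statistician who knows $w_0$ can distinguish each of these models from independence with vanishing error. In case (a), estimating $w_0$ is nevertheless impossible.

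## 4 Discussion

For the designs in Theorem 1, the order-invariant class contains an estimator that improves on any fixed number of noise-adjusted self-moments. By Theorem 2, leaving the class can gain only a constant factor. By Theorem 3, the inconsistency for lighter tails is shared by all methods.

The results have several limitations. They assume that $\psi$, $\sigma$ and $|w_0|$ are known, and their constants depend on $d$. The rates are logarithmic, so they give no reason to forgo the replications recommended in [1] when those are available.

Theorem 4 also leaves a factor-of-two gap: we have not settled the range $(d-1)/2\le\gamma\le d-1$. We expect $d-1$ to be the critical value, but our second-moment bound does not reach it.

## 5 Conclusion

Shuffled labels can determine the weights even when their distribution does not. Among the rotation-invariant designs of Assumption A, with fixed dimension and unit-norm weights, the dividing tail is $\exp(-2r\sqrt{\log r}/\sigma)$. When $\kappa\sigma<2$, matching moments in the tail attains the optimal order of error.

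## References

[1] A. Abid, A. Poon and J. Zou. Linear regression with shuffled labels. arXiv:1705.01342, 2017.

[2] A. Pananjady, M. Wainwright and T. Courtade. Linear regression with an unknown permutation: statistical and computational limits. arXiv:1608.02902, 2016.

[3] L. Lufkin, Y. Wu and J. Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693, 2024.

[4] D. Hsu, K. Shi and X. Sun. Linear regression without correspondence. arXiv:1705.07048, 2017.

[5] S. Gong, Y. Wu and J. Xu. The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186, 2026.

[6] M. Azadkia and F. Balabdaoui. Linear regression with unmatched data: a deconvolution perspective. *JMLR* 25(197), 2024.

[7] F. Balabdaoui, M. Slawski and J. Steffani. Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986, 2025.

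[8] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields* 131, 2005.

[9] S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

[10] B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

[11] N. Bingham, C. Goldie and J. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[12] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[13] E. Giné, R. Latała and J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 2000.

[14] R. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

## Appendix A: Proofs

Our statistics are symmetric in the labels. When analyzing them, we index the labels by their true rows, so that the pairs $\xi_i=(x_i,y_i)$ with $y_i=x_iw_0+e_i$ are i.i.d.

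### A.1 Estimates for the Design

We use standard facts about regular variation [11, Chapter 1]. The functions $\ell$ and $\psi$ are regularly varying with indices $\alpha-1$ and $\alpha$, and $\beta(t)=t\ell(t)$ eventually increases to infinity. All moments of $X$ are finite. If $\kappa<\infty$, then $\alpha\le1$ and $(\alpha-1)\kappa=0$. Multiplying the two limits in Assumption A then gives $t\ell'(t)\to0$.

Define

$$\tau(t)=\mathbb E[X_2^2\mid X_1=t],\qquad G(t)=\int\frac{\varphi(y-t)^2}{q(y)}\,dy .$$

The densities $p$ and $q$ are even and nonincreasing in $|t|$, so $G$ is even and nondecreasing in $|t|$. The $\chi^2$-information between $X_1$ and $Y$ equals $\int pG-1$.

**Lemma 1.** *As $t\to\infty$, the following hold.*

*(i) We have $p(t)\sim e^{-V(t)}$, $V'(t)=\ell(t)+O(1/t)$ and $\tau(t)\sim b(t)^2$. Given $X_1=t$, the variable $X_2/b(t)$ converges in law to $N(0,1)$.*

*(ii) If $\kappa<\infty$, then $V(t+u)=V(t)+\ell(t)u+o(1)$ uniformly for $|u|\le2t^{1/4}$. Also, for all real $u$,*

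$$\Big|\log\frac{p(t+u)}{p(t)}\Big|\le C+C|u|\sqrt{\log(t+|u|)} . \tag{5}$$

*(iii) If $\kappa<\infty$, then $q(t)\sim p(t)e^{\sigma^2\ell(t)^2/2}$ and $p(t)G(t)\sim(2\sigma\sqrt\pi)^{-1}e^{-\sigma^2\ell(t)^2/4}$.*

*Proof.* (i) Write the last $d-1$ coordinates as $b(t)z$. Then

$$\psi\big(\sqrt{t^2+b(t)^2|z|^2}\big)-\psi(t)=\int_t^{t\sqrt{1+|z|^2/\beta(t)}}\frac{\beta(r)}r\,dr\ \longrightarrow\ \frac{|z|^2}2 .$$

For any fixed $m$ and all large $t$, the integral is at least

$$\tfrac{\beta(t)}2\log\big(1+|z|^2/\beta(t)\big)\ge\tfrac m2\log(1+|z|^2/m).$$

Dominated convergence with $m=d+3$ gives the claims about $p$, $\tau$ and $X_2$. The formula for $V'$ follows from $\ell'/\ell=O(1/t)$.

(ii) Here $\ell(t)=O(\sqrt{\log t})$ and $\ell'(t)=o(1/t)$. Integrating $V'$ gives the expansion, and it gives (5) when $t+u$ exceeds a large constant. The other values of $u$ follow because $p$ is even and $\log p$ is locally bounded.

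(iii) Write $q(t)=\int p(t-u)\varphi(u)\,du$ and $G(t)=\int\varphi(u)^2/q(t+u)\,du$. For $|u|\le t^{1/4}$, apply (ii), the relation $\ell(t+u)^2=\ell(t)^2+o(1)$, and

$$\int e^{\ell u}\varphi(u)\,du=e^{\sigma^2\ell^2/2},\qquad \int e^{\ell u}\varphi(u)^2\,du=\frac{e^{\sigma^2\ell^2/4}}{2\sigma\sqrt\pi}.$$

Monotonicity of $p$ gives $q\ge cp$. By this and (5), the remaining $u$ contribute $O(e^{-c\sqrt t})$ to $q/p$ and to $pG$. This is negligible because $\ell^2=O(\log t)$. ∎

Since $\tau$ is locally bounded, (i) also gives $\tau(t)\le C(1+t^2)$ for all $t$.

We record two Gaussian facts, both obtained by expanding the exponents. For $s\ge0$, $z\in[0,1]$ and $u\in\mathbb R$,

$$\varphi(u+s+z)\ge c\,e^{-2sz/\sigma^2}\varphi(u+s)e^{-|u-s|/\sigma^2},\qquad \frac{\varphi(u)^2}{\varphi(u+s)}=e^{s^2/\sigma^2}\varphi(u-s). \tag{6}$$

### A.2 Proof of Theorem 1

We view $L^2(\Omega)$ as a real Hilbert space. Put

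$$J=[T,(1+\varepsilon)T],\qquad \rho=e^{\sigma^2\lambda^2/8},\qquad B=(1+\lambda)b(T),\qquad \Delta(\theta)=\min(1,B\theta).$$

By regular variation, $T\asymp T_n$, and $T$ is at most a power of $\log n$. For large $n$ we have $1\le B\le T^2$ and $h^2\le n^{1/10}$. Since $\kappa\sigma<2$,

$$\frac{\rho}{\sqrt T}\le T^{-c},\qquad \frac{\rho}{B\sqrt T}=r(T)\asymp r_n . \tag{7}$$

In particular, $r_n\to0$. The theorem follows from two lemmas, which we prove afterwards. Let $Z(w)=L(w)-\mathbb EL(w)$.

**Lemma 2.** *For small fixed $\varepsilon$ and all large $n$, if $w$ is at angle $\theta$ from $w_0$, then*

$$\mathbb EL(w)-\mathbb EL(w_0)\ge c\rho T\Delta(\theta)^2 .$$

**Lemma 3.** *For fixed $m\ge4$ and all large $n$, if $w$ and $w'$ are at angle $\theta$, then*

$$\|Z(w)-Z(w')\|_{L^m}\le C_m\rho^2\sqrt T\,\Delta(\theta).$$

Take $m>d$. A cap of radius $s$ has $\eta$-packing number at most $C(s/\eta)^{d-1}$ for $\eta\le s$. Chaining in $L^m$ [12, Theorem 2.2.4] therefore gives, for each $w_1\in\mathbb S$,

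$$\Big\|\sup_{|w-w_1|\le s}|Z(w)-Z(w_1)|\Big\|_{L^m}\le C_m\rho^2\sqrt T\,Bs . \tag{8}$$

Cover $\mathbb S$ by $CB^{d-1}$ caps of radius $1/B$. Apply (8) in each cap, and apply Lemma 3 between its center and $w_0$. This gives

$$\Big\|\sup_{w\in\mathbb S}|Z(w)-Z(w_0)|\Big\|_{L^m}\le C_mB^{(d-1)/m}\rho^2\sqrt T .$$

By (7), the right side is $o(\rho T)$ when $m$ is a large constant. Lemma 2 then shows that $|\hat w_{\rm TM}-w_0|\le1/B$ with probability tending to one.

Now let $s\le1/B$. If $s<|\hat w_{\rm TM}-w_0|\le2s$, then $Z(w_0)-Z(\hat w_{\rm TM})\ge c\rho TB^2s^2$. By (7), (8) and Markov's inequality, this has probability at most $Cr_n/s$. Summing over $s=2^jMr_n$ for $j\ge0$ proves the theorem. All the bounds are uniform in $w_0$. ∎

#### Proof of Lemma 2

Until the last step, constants do not depend on $\varepsilon$, and $n$ is large depending on $\varepsilon$.

*Step 1: reduction to increments.* Put $a=Xw_0$ and $a'=Xw$. This pair is exchangeable. For a smooth $F:\mathbb R\to L^2(\Omega)$, let $[F]^2=\mathbb E|F(a)-F(a')|^2$. Then

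$$[F]^2\le4\int|F|^2p,\qquad [F]^2\le\theta^2\int|F'|^2\tau p . \tag{9}$$

For the second bound, integrate along the great circle $w_s$ from $w_0$ to $w$. At each point, $(Xw_s,X\dot w_s)$ has the law of $(X_1,X_2)$.

Let $D_w(\xi_i)=\tilde\Phi(x_iw)-\tilde\Phi(y_i)$. This has mean zero for every $w\in\mathbb S$, so $\mathbb EL(w)=\mathbb E|D_w|^2$. Put $\Psi(t)=\mathbb E\Phi(t+E)$ and $\tilde\Psi(t)=\mathbb E\tilde\Phi(t+E)$. By exchangeability,

$$\mathbb EL(w)-\mathbb EL(w_0)=\mathbb E\big\langle\tilde\Psi(a)-\tilde\Psi(a'),\ \tilde\Phi(a)-\tilde\Phi(a')\big\rangle . \tag{10}$$

*Step 2: the size of $[\Phi]$.* Let $J'$ be the $T^{1/4}$-neighborhood of $J$. On $J'$ we have $\ell=\lambda+o(1)$, $\ell^2=\lambda^2+O(\varepsilon)$ and $\tau\asymp b(T)^2$. Hence

$$\Phi_\omega'=(\lambda/2+\mathrm i\omega)\Phi_\omega+o(1)\,e^{V/2}\mathbf 1_J . \tag{11}$$

We claim that

$$c\,\varepsilon T\Delta(\theta)^2\le[\Phi]^2\le C\varepsilon T\Delta(\theta)^2 . \tag{12}$$

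The upper bound follows from (9), (11) and $p\sim e^{-V}$.

For the lower bound, choose coordinates so that $a=X_1$ and $a'=X_1\cos\theta+X_2\sin\theta$. Suppose that $a$ lies in the middle third of $J$ and that $X_2\le-b(a)$. By Lemma 1, the second event has conditional probability at least $c$. Since $a\ge b(a)$,

$$u:=a-a'\ge b(a)(1-\cos\theta+\sin\theta)\ge c\,b(T)\theta .$$

Because $V'\ge c\lambda$ on $J$, the ratio $z=h(a')/h(a)$ is at most $e^{-c\lambda u}$. Also,

$$|1-ze^{-\mathrm i\omega u}|^2=(1-z)^2+2z(1-\cos\omega u)\ge c\big[(1-z)^2+1-\cos\omega u\big].$$

The set $\Omega$ has measure at least $1/5$. For small $c$, the set of $\omega\in[0,1]$ with $1-\cos\omega u<c\min(1,u^2)$ has measure at most $1/10$. Integrating over $\Omega$ gives

$$|\Phi(a)-\Phi(a')|^2\ge c\,h(a)^2\min\big(1,(1+\lambda)^2u^2\big)\ge c\,e^{V(a)}\Delta(\theta)^2 .$$

Integrating against $p(a)$ proves (12).

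*Step 3: the effect of the noise.* Let

$$\mu_\omega=\exp\big(\sigma^2(\lambda/2+\mathrm i\omega)^2/2\big),\qquad R_\omega=\Psi_\omega-\mu_\omega\Phi_\omega .$$

Then $|\mu_\omega|\le\rho$. By the choice of $\Omega$,

$$\operatorname{Re}\mu_\omega=\rho\,e^{-\sigma^2\omega^2/2}\cos(\sigma^2\lambda\omega/2)\ge c\rho . \tag{13}$$

For $t\in J'$ and $|u|\le T^{1/4}$, Lemma 1(ii) gives

$$\Phi_\omega(t+u)=e^{(\ell(t)/2+\mathrm i\omega)u}\big(\Phi_\omega(t)+o(1)e^{V(t)/2}\big).$$

Integrate this against $\varphi(u)$. The range $|u|>T^{1/4}$ is negligible by (5), and $\mathbb Ee^{(\ell(t)/2+\mathrm i\omega)E}=\mu_\omega(1+O(\varepsilon))$. Thus $|R|\le C\varepsilon\rho e^{V/2}$ on $J'$.

Convolving (11) with $\varphi$ in the same way gives $R_\omega'=(\lambda/2+\mathrm i\omega)R_\omega+o(\rho)e^{V/2}$. Thus $|R'|\le C\varepsilon(1+\lambda)\rho e^{V/2}$ on $J'$.

Outside $J'$ we have $R=\Psi$. Jensen's inequality and (5) give

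$$p(t)\big(|R(t)|^2+|R'(t)|^2\big)\le C(1+\lambda)^2e^{-c\operatorname{dist}(t,J)^2}.$$

Since $\tau(t)\le C(1+t^2)$, this region contributes $o(1)$ to both integrals in (9). Therefore

$$[R]\le C\varepsilon\rho\sqrt{\varepsilon T}\,\Delta(\theta). \tag{14}$$

*Step 4: conclusion.* By Lemma 1(iii),

$$|\zeta|\le\int_Jh\,(p+q)\le C\rho^4Te^{-V(T)/2}\le n^{-c}.$$

The correction $v\mapsto\zeta v^2/\sigma^2$ therefore has seminorm $[\,\cdot\,]$ at most $Cn^{-c}\Delta(\theta)$. Removing the tildes in (10) changes its value by $o(\Delta(\theta)^2)$. By (12)–(14), what remains is at least

$$c\rho[\Phi]^2-[R][\Phi]\ge(c-C\varepsilon)\,\rho\,\varepsilon T\Delta(\theta)^2 .$$

Taking $\varepsilon$ small proves the lemma. ∎

#### Proof of Lemma 3

Define

$$k(\xi,\xi')=\langle D_w(\xi),D_w(\xi')\rangle-\langle D_{w'}(\xi),D_{w'}(\xi')\rangle,$$

so that $L(w)-L(w')=n^{-1}\sum_{i,j}k(\xi_i,\xi_j)$. The kernel $k$ is symmetric and has mean zero in each argument. For such kernels, the Rosenthal inequality for U-statistics [13, Section 3] gives

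$$\Big\|\frac1n\sum_{i\ne j}k(\xi_i,\xi_j)\Big\|_{L^m}\le C_m\Big(\|k(\xi_1,\xi_2)\|_{L^2}+n^{-1/2+1/m}\|k(\xi_1,\xi_2)\|_{L^m}\Big). \tag{15}$$

For a unit vector $F\in L^2(\Omega)$, Plancherel's identity and Lemma 1 give

$$\mathbb E\langle\Phi(Y),F\rangle^2\le2\pi\sup(h^2q)\le C\rho^4,\qquad \mathbb E\langle\Phi(X_1),F\rangle^2\le C.$$

Hence $\mathbb E\langle D_v,F\rangle^2\le C\rho^4$ for every $v\in\mathbb S$. Write

$$k(\xi,\xi')=\langle(D_w-D_{w'})(\xi),D_w(\xi')\rangle+\langle D_{w'}(\xi),(D_w-D_{w'})(\xi')\rangle .$$

By (12) and the bound on $\zeta$, we have $\mathbb E|D_w-D_{w'}|^2\le CT\Delta(\theta)^2$. Independence then gives

$$\|k(\xi_1,\xi_2)\|_{L^2}\le C\rho^2\sqrt T\,\Delta(\theta).$$

For the remaining terms, recall that $|\Phi|\le n^{1/20}$, that $|\Phi'|\le C(1+\lambda)n^{1/20}$, and that $\xi$ has all moments. So $k(\xi_1,\xi_2)$ and $k(\xi_1,\xi_1)$ both have $L^m$ norm at most $C_m(1+\lambda)n^{1/10}\theta$. Since $m\ge4$, the last term in (15) is $o(\theta)$. The centered diagonal sum is an average of $n$ independent terms, so its $L^m$ norm is also $o(\theta)$. Finally, $\theta\le\pi\Delta(\theta)$. ∎

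### A.3 Proof of Theorem 2

Let $w_\theta$ traverse a great circle at unit speed. Put $a_i=x_iw_\theta$ and $z_i=x_i\dot w_\theta$. In this subsection $y$ denotes the observed, shuffled vector, and $e_i$ is the noise attached to row $i$. The score for $\theta$ is

$$\sigma^{-2}\sum_iz_i\,\mathbb E[e_i\mid\boldsymbol x,y].$$

The conditional means depend on $\boldsymbol x$ only through $a=(a_i)$. Given $(a,y)$, the $z_i$ are independent and symmetric. The cross terms therefore vanish, and the Fisher information is

$$I_n=\frac n{\sigma^4}\int p\,\tau H,\qquad H(t)=\mathbb E\big[\,\mathbb E[e_1\mid a,y]^2\ \big|\ a_1=t\big]\le\sigma^2 .$$

It does not depend on $\theta$. The next lemma, proved below, measures how well one label is hidden among the others.

**Lemma 4.** *Suppose that $Q>0$ is integrable, that $k\ge0$, and that $\varphi(v-s)\ge k(s)Q(v)$ for all real $s,v$. Then*

$$H(t)\le\frac{C}{n\,\mathbb Ek(X_1)}\int\frac{(1+u^2)\varphi(u)^2}{Q(t+u)}\,du .$$

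For large $t$, take $s=\sigma^2\ell(t)/2$. By (6), the lemma applies with

$$Q(t+u)=\varphi(u+s)e^{-|u-s|/\sigma^2},\qquad k(t-s-z)=c\,e^{-\ell(t)z}\mathbf 1_{[0,1]}(z).$$

Lemma 1(ii) gives $\mathbb Ek(X_1)\ge c\,p(t)e^{\ell(t)s}$. By (6), the integral in Lemma 4 is at most $C(1+s^2)e^{s^2/\sigma^2}$. Thus

$$n\,p(t)H(t)\le C(1+\ell(t)^2)e^{-\sigma^2\ell(t)^2/4}.$$

For bounded $t$, take $s=0$ and $k(t-z)=c\mathbf 1_{[0,1]}(z)$ to get $H(t)\le C/n$. Since $H$ is even, for a large constant $t_0$ we obtain

$$I_n\le C+C\int_{t_0}^{2T_n}\frac{t(1+\ell(t)^2)}{\ell(t)}e^{-\sigma^2\ell(t)^2/4}\,dt+Cn\,\mathbb E\big[|X|^2\mathbf 1\{|X|>2T_n\}\big].$$

The last term is at most $n^{1-2^\alpha+o(1)}$, which tends to zero. The integrand is regularly varying with positive index $2-\alpha-\kappa^2\sigma^2/4$. Karamata's theorem therefore gives $I_n\le Cr_n^{-2}$.

The derivative in $\theta$ of the square root of the data density has $L^2$ norm $\sqrt{I_n}/2$. So the laws of two models at angle $\theta$ have total variation distance at most $C\theta/r_n$.

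Choose $N=\lceil2/\delta\rceil$ points on the circle with angular spacing $4c_\delta r_n$. For large $n$, the balls of radius $c_\delta r_n$ around them are disjoint. Under the first model, one of these balls contains $\hat w$ with probability at most $1/N$. Under the model at that ball's center, the probability is at most $1/N+CNc_\delta$. This is at most $\delta$ when $c_\delta$ is small. ∎

#### Proof of Lemma 4

By rescaling, assume that $Q$ is a probability density, so that $k\le1$. Given $a$ with $a_1=t$, generate the label of each row $j\ge2$ from $Q$ with probability $k(a_j)$, and from the residual distribution otherwise. Reveal which rows used $Q$, together with the labels of the other rows $j\ge2$. By Jensen's inequality, this can only increase the second moment of the conditional mean of $e_1$.

There remain $N$ unordered labels $v_1,\dots,v_N$. One has density $\varphi(\cdot-t)$ and the rest have density $Q$. Put

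$$W(v)=\frac{\varphi(v-t)}{Q(v)},\qquad \bar W=\frac1N\sum_jW(v_j),\qquad \bar U=\frac1N\sum_j(v_j-t)W(v_j).$$

In random order, these labels have density $\bar W$ with respect to $Q^{\otimes N}$, and the conditional mean of $e_1$ is $\bar U/\bar W$. Its second moment is $\mathbb E_Q[\bar U^2/\bar W]$.

Since $\mathbb E_Q[(v-t)W]=0$, the event $\bar W\ge1/2$ contributes at most $2\mathbb E_Q[(v-t)^2W^2]/N$.

On the complement, Cauchy–Schwarz gives $\bar U^2/\bar W\le N^{-1}\sum_j(v_j-t)^2W(v_j)$. By symmetry and independence, the contribution is at most

$$\sigma^2\,\mathbb P_Q\Big(\sum_{j\ge2}W(v_j)<N/2\Big)\le\frac{16\sigma^2\,\mathbb E_QW^2}{N}.$$

The last step is Chebyshev's inequality for $N\ge4$, and it is trivial for $N<4$.

Finally, $N-1$ is binomial with parameters $n-1$ and $\mathbb Ek(X_1)$. Hence $\mathbb E[1/N]\le1/(n\,\mathbb Ek(X_1))$. ∎

### A.4 Proofs of Theorems 3 and 4(a)

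Define $A:L^2(q)\to L^2(p)$ by $(AF)(t)=\mathbb EF(t+E)$, and put $(A_wF)(x)=(AF)(xw)$. Let $\|A\|_4=\|AA^*\|_{\rm HS}^{1/2}$ be the Schatten 4-norm. Define

$$U(\theta)=\mathbb E\,G\big(X_1\cos(\theta/2)\big),$$

which is nonincreasing on $[0,\pi]$. We will use the identity

$$\int\frac{\varphi(y-a)\varphi(y-a')}{q(y)}\,dy=e^{-(a-a')^2/(4\sigma^2)}\,G\Big(\frac{a+a'}2\Big). \tag{16}$$

Both theorems follow from the next lemma, proved below.

**Lemma 5.** *Suppose that $\|A\|_4<\infty$ and that $U(\theta)\le C+\nu\log(1/\theta)$ for $0<\theta\le1$, where $0\le\nu<d-1$. Then the conclusion of Theorem 3 holds.*

*Proof of Theorem 3.* Choose $\kappa'\in(2/\sigma,\kappa)$. For large $t$, put $l=\kappa'\sqrt{\log t}$ and $s=\sigma^2l/2$. Since $V'\ge l$ on $[t-s-1,t]$, we have $p(t-s-z)\ge c\,p(t)e^{l(s+z)}$ for $z\in[0,1]$. By (6),

$$q(t+u)\ge\int_0^1p(t-s-z)\varphi(u+s+z)\,dz\ge c\,p(t)e^{ls}\varphi(u+s)e^{-|u-s|/\sigma^2}.$$

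Using (6) again gives

$$p(t)G(t)\le Ce^{s^2/\sigma^2-ls}=Ct^{-\kappa'^2\sigma^2/4}.$$

This is integrable at infinity, and $G$ is locally bounded by monotonicity. Thus $\|A\|_{\rm HS}^2=\int pG<\infty$ and $U\le\int pG$. Lemma 5 applies with $\nu=0$. ∎

*Proof of Theorem 4(a).* Differentiation verifies Assumption A with $\alpha=1$ and $\kappa=2/\sigma$. Lemma 1(iii) gives

$$p(t)G(t)\sim\frac{\gamma}{2|t|}\qquad(|t|\to\infty), \tag{17}$$

so the $\chi^2$-information is infinite.

Since $\psi$ is convex and increasing, the design and its marginal $p$ are log-concave. Hence $p(a)p(a')\le p((a+a')/2)^2$. The kernel of $AA^*$ is (16), so

$$\|A\|_4^4=\iint p(a)p(a')\,e^{-(a-a')^2/(2\sigma^2)}G\Big(\frac{a+a'}2\Big)^2da\,da'\le C\int(pG)^2<\infty .$$

Now let $\theta\to0$. By monotonicity of $G$ and (17), the range $|t|\le\theta^{-2}$ contributes at most $(2\gamma+o(1))\log(1/\theta)$ to $U(\theta)$. For $|t|>\theta^{-2}$, put $t'=t\cos(\theta/2)$. Since $V'\ge1$ eventually,

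$$p(t)G(t')=\frac{p(t)}{p(t')}\,p(t')G(t')\le\frac C{|t|}e^{-c\theta^2|t|},$$

and this range contributes $O(1)$. Lemma 5 applies with any $\nu\in(2\gamma,d-1)$. ∎

#### Proof of Lemma 5

Let $\mathbb P_0$ be the law under which $\boldsymbol x$ has its usual distribution and $y\sim q^{\otimes n}$ is independent of it. Let $\Lambda_w=d\mathbb P_w/d\mathbb P_0$. For $w,w'$ at angle $\theta\in(0,1]$, the operator $\mathcal M=A_w^*A_{w'}$ has kernel

$$\mathcal M(y,y')=\frac{\mathbb E[\varphi(y-Xw)\varphi(y'-Xw')]}{q(y)q(y')}.$$

Put $t_k=\mathbb E_0[\mathcal M(y_1,y_2)\cdots\mathcal M(y_k,y_1)]$. Following [8], expand both likelihood ratios as averages over permutations and integrate out the rows. The result is the average, over a uniform permutation, of the product of $t_k$ over its cycles, where $k$ is the cycle length. The cycle-index formula gives

$$\mathbb E_0\Lambda_w\Lambda_{w'}=[z^n]\ \frac1{1-z}\exp\Big(\sum_{k\ge1}\frac{(t_k-1)z^k}k\Big)\le\exp\Big(\sum_{k\ge1}\frac{|t_k-1|}k\Big).$$

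By (16), we have $0\le t_1\le U(\theta)$.

The operator $A$ is compact, so its norm $s_1$ on mean-zero functions is attained. If $s_1$ were $1$, some nonconstant function of $Y$ would be a function of $X_1$. This is impossible because their joint density is positive, so $s_1<1$.

Both $\mathcal M$ and its adjoint fix the constants. On mean-zero functions, $\mathcal M$ has operator norm at most $s_1^2$ and Hilbert–Schmidt norm at most $\|A\|_4^2$. For $k\ge2$ it follows that

$$|t_k-1|=|\operatorname{tr}\mathcal M^k-1|\le s_1^{2(k-2)}\|A\|_4^4 .$$

Therefore $\mathbb E_0\Lambda_w\Lambda_{w'}\le C\theta^{-\nu}$ for every $n$.

For small $\eta$, take $c\eta^{-(d-1)}$ caps of radius $\eta$ whose $\eta$-neighborhoods are disjoint. Under $\mathbb P_0$, one of these neighborhoods contains $\hat w$ with probability at most $C\eta^{d-1}$. Let $\bar\Lambda$ be the average of $\Lambda_w$ over the corresponding cap. Since $\nu<d-1$, we have $\mathbb E_0\bar\Lambda^2\le C\eta^{-\nu}$.

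By Cauchy–Schwarz, the average of $\mathbb P_w(|\hat w-w|\le\eta)$ over that cap is at most $C\eta^{(d-1-\nu)/2}$. Taking $\eta$ small proves (4). ∎

### A.5 Proof of Theorem 4(b)

The facts (17), $\|A\|_4<\infty$ and $U(\theta)<\infty$ for $\theta>0$ hold for every $\gamma$. Fix a small $\eta>0$ and a target accuracy $\delta>0$.

In this proof $T$ is a large constant, and we let $n\to\infty$ first. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ and are uniform in $w$ and $w_0$. Put

$$\mathcal I=\{t:T^\eta\le|t|\le T\},\qquad S=\int_{\mathcal I}pG=(1-\eta+o(1))\gamma\log T .$$

Let $k_w(x,y)$ be the function $\mathbf 1_{\mathcal I}(xw)\varphi(y-xw)/q(y)$, centered in each argument under its marginal law. Centering changes it by at most $2$ in absolute value. The estimator maximizes

$$Q_n(w)=\frac1n\sum_{i,j}k_w(x_i,y_j)$$

over a $T^{-1/2-\eta}$-net of $\mathbb S$ with at most $CT^{(1/2+\eta)(d-1)}$ points.

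*Limit law.* Apply the law of large numbers to the terms with $i=j$, and the limit theorem for degenerate U-statistics [14, Section 5.5.2] to the rest. This gives

$$Q_n(w)\ \Longrightarrow\ m(w)+\Gamma_w,\qquad m(w)=\mathbb Ek_w(x_1,y_1),\qquad \Gamma_w=\sum_j\mu_j(Z_j^2-1).$$

Here the $Z_j$ are independent standard normals, and the $\mu_j$ are the eigenvalues of the kernel $\frac12[k_w(x,y')+k_w(x',y)]$ under the joint law of $\xi$.

Since $A$ is compact, $\max_j|\mu_j|\le\|\mathbf 1_{\mathcal I}A\|=o(1)$. Moreover,

$$\operatorname{Var}\Gamma_w=2\sum_j\mu_j^2=\mathbb Ek_w(x_1,y_2)^2+\mathbb E[k_w(x_1,y_2)k_w(x_2,y_1)]\le S+\|A\|_4^4 .$$

To bound the cross term, condition on $y_1,y_2$. With $k_w$ viewed as an operator, the term equals $\operatorname{tr}\big((A_{w_0}^*k_w)^2\big)$, which is at most $\|A_{w_0}^*k_w\|_{\rm HS}^2\le\|A\|_4^4$. Consequently,

$$\log\mathbb Ee^{\Gamma_w}=\sum_j\Big(-\mu_j-\tfrac12\log(1-2\mu_j)\Big)\le\big(\tfrac12+o(1)\big)S .$$

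*Means.* With $a=Xw_0$ and $a'=Xw$, identity (16) gives

$$m(w)=\mathbb E\Big[\mathbf 1_{\mathcal I}(a')\,e^{-(a-a')^2/(4\sigma^2)}G\Big(\frac{a+a'}2\Big)\Big]+O(1).$$

If $|w-w_0|>\delta$, then $m(w)\le U(\delta)+O(1)=o(S)$.

Suppose instead that $|w-w_0|\le T^{-1/2-\eta}$. Given $a'=t\in\mathcal I$, we have $|a-a'|\le T^{-\eta/2}$ with probability $1-o(1)$, because $\tau(t)\le CT$. On that event, Lemma 1(ii) and (17) give $G((a+a')/2)=(1+o(1))G(t)$. Hence $m(w)\ge(1-o(1))S$.

*Conclusion.* By Chebyshev's inequality, the net point nearest $w_0$ has $Q_n>(1-\eta)S$ with limiting probability $1-o(1)$. By the exponential moment bound, the limiting probability that some net point farther than $\delta$ from $w_0$ reaches this level is at most

$$CT^{(1/2+\eta)(d-1)}\exp\big(-(\tfrac12-\eta-o(1))S\big).$$

Since $\gamma>d-1$, this is $o(1)$ when $\eta$ is small. So there is a $T=T(\delta)$ for which

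$$\limsup_n\mathbb P_{w_0}(|\hat w-w_0|>\delta)\le\delta\quad\text{for every }w_0 .$$

Now rotate the net uniformly at random. The error probability is then the same for all $w_0$, and the reverse Fatou lemma preserves the bound. Letting $\delta$ decrease sufficiently slowly with $n$ gives a uniformly consistent estimator. ∎

### A.6 Proof of Proposition 1

Let $Z_n(w)=\big(\sqrt{nf(k)}\,(M_k(w)-N_k)\big)_{k\le K}$. On $\mathbb S$, this is a normalized sum of i.i.d. centered polynomials in $w$ of bounded degree. It therefore converges in law, in the uniform norm, to a continuous centered Gaussian process $Z$. Consistency would force $|Z(w_0)|\le|Z(-w_0)|$ almost surely.

The vector $Z_n(w_0)$ has mean zero given $\boldsymbol x$, while $Z_n(-w_0)-Z_n(w_0)$ is a function of $\boldsymbol x$. So their Gaussian limits $Z(w_0)$ and $D=Z(-w_0)-Z(w_0)$ are independent.

The first coordinate of $D$ has positive variance. The vector $Z(w_0)$ has full support, because every nonconstant polynomial in $t+E$ has positive variance. Hence $|Z(w_0)+D|<|Z(w_0)|$ with positive probability, which rules out consistency. ∎
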